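# Minimizing Age of Information for Mobile Edge Computing with Task Migration: A Constant-Factor Approximation at Every Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Index policies for minimizing the *Age-of-Information* (AoI) in *mobile edge computing* (MEC) rest on a Lagrangian relaxation, and their guarantees apply when a fixed system is replicated many times. We give a guarantee for every finite system. Server speeds may depend arbitrarily on the user, and each user has its own minimum computing time and its own known workload distribution. A task may move to any server at no cost, is lost when it has no server, and reveals only whether it has completed. For this model we construct a multi-layer linear program that determines the achievable average ages, user by user, within an absolute constant factor. The Lagrangian bound can be off by an unbounded factor. Rounding the program gives a polynomial-time randomized policy whose weighted AoI is within an absolute constant of the best adaptive policy. The constant is large, but it does not depend on the numbers of users and servers, the speeds, or the distributions. The policy uses no feedback and needs no indexability or global attractor assumption. The same holds for each fixed integer moment of the age, with a constant that depends only on the moment.

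## I. Introduction

### A. Motivation

A mobile device that offloads its computation wants the result in hand to be based on recent data. The AoI measures this by the time since the latest completed task was generated [4]. In an edge system, tasks of very different sizes compete for servers of different speeds. The scheduler must decide when to generate a task, where to run it, and when to abandon it.

Chen, Yang, Zhang and Wang [1] formulated this problem for heterogeneous users and servers with shifted geometric computing times. They proposed a nested index policy. Its stated guarantee requires a global attractor assumption and concerns the limit in which every user and server is replicated. It gives no bound for a particular edge site, which may have many users and only a few servers.

**Question 1.** *Is there an efficient offloading policy whose AoI is within a constant factor of optimal, for every number of heterogeneous users and servers?*

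The usual way to prove such a bound is to enforce server capacity only on average and compare a policy with the relaxed optimum. This cannot work here. A long task needs a server without interruption, so short tasks can be shut out for long periods even when the average load is low. The relaxed optimum can therefore be smaller than the true one by an arbitrary factor (Section V). With several servers the effect is recursive: a task displaced by a longer one takes another server and displaces still shorter tasks.

**Question 2.** *Which tractable relaxation captures this recursive blocking?*

### B. Solution Approach

We answer both questions when tasks can migrate freely, as they can in [1], and the scheduler observes only completions.

- *Multi-Layer Relaxation:* We rank the running tasks by length. For each rank and length, we write a separate fluid program for the time during which such a task runs. Linking these programs gives a linear program of polynomial size that bounds every adaptive policy (Proposition 1).
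- *Nested Reservation Policy:* Each scheduled task runs a damped copy of its layer's fluid solution inside its own time interval. A counting rule resolves conflicts. Every user gets its value in the relaxation up to a constant, at every time slot (Theorem 1).
- *Guarantee at Every Scale:* We obtain a polynomial-time constant-factor approximation for weighted AoI, and an approximate feasibility test for per-user AoI targets. It also follows that feedback improves the AoI by at most a constant factor (Theorem 2).

To our knowledge, no constant-factor guarantee has been published even for the shifted geometric model of [1]. We have not optimized the constant, and we make no claim about the approximation ratio of the nested index policy itself.

## II. Related Work

### A. Age-of-Information

For updates that take one slot, randomized scheduling is within a factor of two of optimal [5], also under general interference constraints [6]. Zhao *et al.* [7] obtain a factor of three for multi-packet updates that can be paused on a single channel. Saurav and Vaze [8] study one server with random service times. Their comparison with policies that may abandon an update is for exponential service.

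The closest earlier treatment of blocking is by Kenyon and Schabanel [9], for data broadcast. They showed that the usual lower bound fails to be tight for messages of unequal deterministic lengths, and gave a constant-factor algorithm for one channel. None of these results covers several heterogeneous servers with random tasks that cannot be paused.

### B. Restless Multi-Arm Bandit

Whittle's relaxation [10] underlies the fluid analysis of Verloop [11] and the partial index of Zou *et al.* [3]. Recent work bounds the optimality gap of large weakly coupled Markov decision processes [12], [13], including fully heterogeneous ones [12]. These bounds require regularity assumptions and budgets that grow with the number of arms. Guha *et al.* [14] give constant-factor guarantees for a class of restless bandits. All of these results compare a policy with a relaxation that averages the capacity constraints over all time.

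### C. Mobile Edge Computing

Yang *et al.* [2] extend the nested index to non-preemptive operation, again with an asymptotic guarantee. Mukherjee *et al.* [15] give a Lagrange index heuristic for updates of unequal lengths.

Our construction borrows three general ideas. Conditioning a linear program on an event is the principle of lift-and-project [16]. Scaling down a fractional solution and rejecting conflicts greedily is contention resolution [17]. Restarting a computation at a preset cutoff goes back to Luby *et al.* [18].

## III. System Model

### A. System Overview

There are $N$ users and $M$ servers, and time is divided into slots $t=1,2,\dots$. User $n$ has a minimum computing time $\tau_n\in\{0,1,\dots\}$ and speeds $s_{nm}\ge 0$, not all zero. Each of its tasks has a workload in $(0,\infty]$ with distribution function $F_n$. All workloads are independent.

*1) Offloading Decision:* In each slot, the policy chooses a matching between users and servers. A matched user either generates a new task or continues the unfinished task that it ran in the previous slot, possibly on another server. An unmatched user loses its task. Policies may be randomized and may use all past decisions and completions. They do not see workloads.

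*2) Computing Time:* The first $\tau_n$ slots of a task add no work. Each later slot is a *working slot* and adds $s_{nm}$ units of work on server $m$. The task completes at the end of the first slot in which its work reaches its workload.

If $F_n(w)=1-e^{-w}$ and $s_{nm}=\lambda_m$, each working slot on server $m$ completes the task with probability $1-e^{-\lambda_m}$. This is the shifted geometric model of [1].

*3) Age:* Let $G_n(t)$ be the first slot of the latest task of user $n$ completed by the end of slot $t$, or $0$ if there is none. The age is

$$\Delta_n(t)=t-G_n(t)+1. \tag{1}$$

An interval contains a *delivery* for user $n$ if one of its tasks both starts and completes in that interval.

### B. Problem Formulation

Fix an integer $\alpha\ge1$ and weights $\omega_n>0$. For a policy $\pi$, let

$$J_n(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E[\Delta_n(t)^\alpha],\qquad
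J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_n\omega_n\mathbb E[\Delta_n(t)^\alpha]. \tag{2}$$

Let $J^*=\inf_\pi J(\pi)$. The average AoI of [1] is the case $\alpha=1$, $\omega_n=1/N$.

For statements about running time, numbers are rational and written in binary, and the distributions are supplied as follows.

- For each $w=2^i$ with $i\in\mathbb Z$, a rational $q_n(w)\in[F_n(w)/2,F_n(w)]$ can be computed in time polynomial in the input size and $|i|$.
- The input includes an integer $T_0$ such that every task, run for $T_0$ slots on its user's fastest server, completes with probability at least $1/T_0$.

Both are available for exponential workloads and for finitely supported ones. Statements that do not concern running time need neither, and there we take $q_n=F_n$.

### C. Multi-Layer Relaxation

Throughout, $H$ ranges over $1,2,4,\dots$. An *$H$-block* is a set $\{iH+1,\dots,(i+1)H\}$ with $i\ge0$. Any two blocks are nested or disjoint. Fix a power of two $L$, and set

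$$\delta=2^{-\alpha-3},\qquad \varepsilon=2^{-\alpha-8},\qquad \kappa=16(\alpha+2)/\delta .$$

**Definition 1 (Layers and Modes).** A *layer* $c=(k_c,\ell_c)$ has a rank $k_c\in\{1,\dots,M\}$ and a length $\ell_c\in\{1,2,4,\dots,L\}$. There is also a root layer $o=(0,2L)$.

A *mode* $a=(n_a,w_a,e_a)$ consists of a user, a work target and a non-root layer. Its rank $k_a$ and length $\ell_a$ are those of $e_a$. We require $4\ell_a>\tau_{n_a}$. The target $w_a$ is an integer power of two between the user's least positive speed and $8L$ times its largest speed. Put

$$q_a=q_{n_a}(w_a),\qquad \sigma_{am}=\min\{s_{n_am}/w_a,\,1\}.$$

We write $a\prec c$ if $k_a>k_c$ and $\ell_a<\ell_c$.

Informally, layer $(k,\ell)$ is the time during which the $k$-th longest running task has length about $\ell$.

**Definition 2 (Multi-Layer Relaxation).** The variables are nonnegative. They are $\beta_c$ and $d_n$, together with $x_{ca}$ and $y_{cam}$ for $a\prec c$, and $z_{cnH}$ for $H<\ell_c$. Sums run over existing variables. The following constraints hold for all values of their free indices, with $0\le k\le M$:

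$$\beta_o=1,\qquad \sum_{c:\,k_c=k}\beta_c\le1, \tag{3a}$$

$$\sum_{a:\,k_a=k}x_{ca}\le\beta_c,\qquad \sum_{a:\,n_a=n}x_{ca}\le\beta_c,\qquad \sum_a y_{cam}\le\beta_c, \tag{3b}$$

$$\sum_m y_{cam}\le4x_{ca},\qquad \sum_m\sigma_{am}y_{cam}\ge\frac{x_{ca}}{2\ell_a}, \tag{3c}$$

$$\sum_{c:\,k_c=k}\ \sum_{a:\,e_a=e}x_{ca}\le\beta_e, \tag{3d}$$

$$z_{cnH}\ge\beta_c-\frac{2H}{\delta}\sum_{a:\,n_a=n,\ \ell_a\le H}\frac{q_ax_{ca}}{\ell_a}, \tag{3e}$$

$$d_n\ge1+\sum_{c:\,k_c=k}\ \sum_{H<\ell_c}H^\alpha z_{cnH}. \tag{3f}$$

Here $\beta_c$ is the fraction of time spent in layer $c$. Within that time, $x_{ca}$ measures the tasks of mode $a$, $y_{cam}$ their use of server $m$, and $z_{cnH}$ the $H$-blocks in which user $n$ gets little service.

Constraint (3b) enforces capacity inside each layer. Constraint (3d) says that a task run in one layer creates time in a deeper layer. Constraint (3f) charges each user for the layers that neglect it.

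**Proposition 1.** *Let $C_1=2^{2\alpha+5}$. For every $L$ and every policy $\pi$ with $J(\pi)<\infty$, system (3) has a solution with $d_n\le C_1J_n(\pi)$ for all $n$ and $\sum_n\omega_nd_n\le C_1J(\pi)$.*

The proof is in Appendix A.

## IV. Reservation-Based Policy

We now turn a solution of (3) into a policy. Until Theorem 2, fix a solution with $2d_n\le L^\alpha$ for all $n$.

### A. Nested Rates

**Definition 3 (Target Ages and Rates).** Let $A_{cn}$ be the least $H<\ell_c$ with $z_{cnH}\le\beta_c/2$. If there is none, let $A_{cn}=\ell_c$. Set $u_{ca}=x_{ca}/\beta_c$ if $\beta_c>0$ and $\ell_a\le A_{cn_a}$, and set $u_{ca}=0$ otherwise. The damping at rank $k$ is $\rho_k=\varepsilon/(k+1)^3$.

By (3f), $z_{onL}\le1/2$, so $A_{on}<\ell_o$. By (3e),

$$\sum_{a:\,n_a=n}\frac{q_au_{ca}}{\ell_a}\ge\frac{\delta}{4A_{cn}}\qquad\text{whenever }\beta_c>0\text{ and }A_{cn}<\ell_c. \tag{4}$$

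If $A_{cn}>1$, then $z_{cnH}>\beta_c/2$ at $H=A_{cn}/2$. Hence (3a) and (3f) give

$$\sum_{c:\,k_c=k}\beta_cA_{cn}^\alpha\le2^{\alpha+1}d_n\qquad\text{for every }k. \tag{5}$$

### B. Nested Reservation Policy

Group the slots into *frames* of $132$ slots. In the policy and its analysis, blocks consist of frames.

The policy makes *reservations*, each on one block. A reservation *covers* every sub-block and frame of its block. For a list of reservations, $Z(k)$ denotes the number whose rank lies in $\{1,\dots,k\}$.

> **Algorithm 1: Nested Reservation Policy**
>
> 1. Start with a root reservation, of layer $o$, that covers all time.
> 2. Process each block $I$ of length at most $L$, after the blocks containing it. Consider each reservation $R$ covering $I$, of layer $c$, and each $a\prec c$ with $\ell_a=|I|$. For each such pair, hold a *trial*: toss an independent coin with heads probability $\rho_{k_c}u_{ca}$. Order the trials by the same rule in every block.
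> 3. On heads, add a reservation on $I$ with mode $a$ and parent $R$, provided that the reservations covering $I$ then satisfy $Z(k)\le k$ for all $k$. Its user, layer and rank are those of $a$.
> 4. In each slot of its block, this reservation independently *claims* at most one server, choosing $m$ with probability $y_{cam}/(4x_{ca})$. A claimed server is *awarded* to the claimant made last. Give the other non-root reservations distinct leftover servers.
> 5. A non-root reservation is *live* if no earlier reservation of the same user covers its block. A live reservation starts a new task in its first slot. It runs the task on its assigned servers until the task completes or the block ends.

The claim probabilities sum to at most one by (3c). At most $M$ non-root reservations cover a frame, and the live ones belong to distinct users. The policy is therefore feasible. By (3d), every reservation has a layer $c$ with $\beta_c>0$.

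The trials of a block can be held just before its first frame, so the computation per slot is polynomial in the size of (3). The policy is *feedback-free*: start times and server assignments do not depend on workloads. A task that finishes early simply leaves its assigned servers idle.

A live reservation of mode $a$ *wins* if two conditions hold:

- the awarded servers supply at least $w_a$ units of work in its last $128\ell_a$ slots;
- its workload is at most $w_a$.

Since $\tau_{n_a}<4\ell_a$, a win produces a delivery inside the block.

**Proposition 2.** *Given the trials up to and including its own, a live reservation of mode $a$ wins with probability at least $q_a/2$.*

The proof is in Appendix B.

### C. Performance Guarantee

Many layers are active at once, and some of them may have most of their trials rejected. We identify one that always has room.

**Definition 4 (Pivot).** Consider the list of reservations covering a block, and let $k$ be the least maximizer of $2Z(k)-k$ on $\{0,\dots,M\}$. The *pivot* is the first reservation of rank $k$ in the list.

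If $k=0$, the pivot is the root. If $k>0$, such a reservation exists, since otherwise $k-1$ would give a larger value. Maximality gives

$$Z(k)\ge k/2,\qquad Z(k+j)-Z(k)\le j/2\quad(1\le j\le M-k). \tag{6}$$

The second inequality leaves room for the pivot's trials.

**Proposition 3.** *Let $\mathcal L$ be the list of reservations covering a $2H$-block $V$. Suppose that $\mathcal L$ has no reservation of user $n$, and that the layer $c$ of its pivot satisfies $\kappa A_{cn}\le\rho_{k_c}H$. Then, given $\mathcal L$, each half of $V$ contains a winning reservation of user $n$ with probability at least $1-2^{-\alpha-1}$.*

The proof is in Appendix C.

The first inequality in (6) makes pivots of high rank rare, which pays for their damping. Fix a frame $t$, and let $Z_t(k)$ be the count $Z(k)$ for all reservations covering $t$. A reservation of rank $k$ covering $t$ is *critical* if $Z_t(k)\ge k/2$. Let $\Theta_n$ be the largest of the following numbers:

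- $A_{cn}/\rho_{k_c}$, over the layers $c$ of critical reservations;
- the lengths of the reservations of user $n$ covering $t$.

The law of $\Theta_n$ does not depend on $t$.

**Proposition 4.** *We have $\mathbb E[\Theta_n^\alpha]\le C'd_n$, where $C'$ depends only on $\alpha$.*

The proof is in Appendix D.

**Theorem 1.** *There is a constant $C_2$, depending only on $\alpha$, such that for every solution of (3) with $2\max_n d_n\le L^\alpha$, Algorithm 1 satisfies*

$$\mathbb E[\Delta_n(t)^\alpha]\le C_2d_n\qquad\text{for every user }n\text{ and every slot }t.$$

Together with Proposition 1, this gives the main result.

**Theorem 2.** *Consider the model of Section III, and let $C=C_1C_2$, which depends only on $\alpha$.*

1. *In polynomial time one can construct a feedback-free randomized policy, with polynomial computation per slot, such that*
$$\sum_n\omega_n\mathbb E[\Delta_n(t)^\alpha]\le CJ^*\qquad\text{for every }t.$$
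2. *Given targets $b_n\ge1$, a polynomial-time algorithm either correctly reports that no policy has $J_n\le b_n$ for all $n$, or returns a feedback-free policy with $\mathbb E[\Delta_n(t)^\alpha]\le Cb_n$ for all $n$ and $t$.*
3. *For every policy $\pi$ with $J(\pi)<\infty$, some feedback-free policy has $\mathbb E[\Delta_n(t)^\alpha]\le CJ_n(\pi)$ for all $n$ and $t$.*

*Parts 1 and 2 use the input conventions of Section III-B. Part 3 holds for arbitrary distributions.*

Both theorems are proved in Appendix E.

*Remark.* If $s_{nm}$ does not depend on $m$, a task can stay on one server without any change in its progress. For identical servers, Theorem 2 therefore also holds when migration is forbidden.

## V. An Analytical Example

The following instance, in the spirit of [9], shows why the layers are needed. Take one server, two users and $\alpha=1$. All speeds and workloads equal one. Let $\tau_1=0$, $\tau_2=S-1$, $\omega_1=S$ and $\omega_2=1$.

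If capacity is enforced only on average, user 1 can run in every second slot while user 2 alternates $S$ busy slots with $S$ idle slots. Their ages are at most $2$ and $3S$. The Lagrangian bound is thus at most $5S$.

Now let a feasible policy complete $j$ tasks of user 2 in $T$ slots. Each one shuts out user 1 for $S$ slots, so the ages of user 1 sum to at least $jS^2/2$. The ages of user 2 sum to at least $T^2/(2(j+1))$. The average cost is at least

$$\frac{(j+1)S^3}{2T}+\frac{T}{2(j+1)}-\frac{S^3}{2T}\ \ge\ S^{3/2}-\frac{S^3}{2T}.$$

Hence $J^*$ exceeds the Lagrangian bound by a factor of at least $\sqrt S/5$.

System (3) detects this cost. Every mode of user 2 creates time in a layer $c$ of rank one and length above $S/4$. No mode satisfies $a\prec c$, so (3e) forces $z_{c1H}\ge\beta_c$, and (3f) charges user 1 for the wait.

## VI. Conclusion

When tasks can migrate and only completions are observed, age-minimal offloading has a polynomial-time constant-factor approximation at every system size. The key is to enforce capacity conditionally on the rank and length of a running task. The analysis does not cover tasks pinned to heterogeneous servers, or schedulers that receive early information about a workload. Reducing the constant to a practical value also remains to be done.

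## Appendix A: Proof of Proposition 1

In this appendix, blocks consist of slots. The *frequency* of a random set $\mathcal S$ of slots is the limit of $\mathbb E|\mathcal S\cap[1,T]|/T$. Only finitely many sets are used below. We take all limits along one sequence of horizons on which their frequencies converge, and on which the average of $\mathbb E[\Delta_n(t)^\alpha]$ converges to some $\bar J_n$ for each $n$. Then

$$1\le\bar J_n\le J_n(\pi),\qquad \sum_n\omega_n\bar J_n\le J(\pi).$$

Boundary effects are $O(L/T)$ and vanish.

*Step 1: Replacing completions by credit.* A policy may keep a long task alive only when other users have been lucky. Completions inside a layer can therefore be biased, so we measure service differently.

Give a task of user $n$ the *credit* $F_n(v)$, where $v$ is the sum of the speeds over all its working slots. Call a block *poor* for $n$ if the tasks of $n$ that run entirely inside it have total credit below $\delta$.

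Fix $n$. Let $\eta_H$ be the frequency of the union of the poor $H$-blocks. Let $\zeta_H$ be the frequency of the union of the $H$-blocks with no delivery.

Condition on the history up to and including the decision in the first slot of a block $W$. We claim that

$$\mathbb P(W\text{ is poor and contains a delivery})\le2\delta. \tag{7}$$

Track the total credit earned so far by the tasks of $n$ that start in $W$. Once a slot's decision is made, the increment $F_n(v')-F_n(v)$ of this total is known, where $v$ and $v'$ are the task's work before and after the slot. The task completes with conditional probability

$$\frac{F_n(v')-F_n(v)}{1-F_n(v)}.$$

If the total after the slot is below $\delta\le1/2$, this is at most twice the increment. The expected number of completions in such slots is therefore at most $2\delta$. At a delivery, all tasks counted so far have ended inside $W$. So if $W$ is poor, the delivery occurs in such a slot. This proves (7).

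Both halves of a poor $2H$-block are poor. Whether the first half is poor is determined by the history used in (7) for the second half. First halves and second halves each make up half of the $H$-blocks. Hence

$$\eta_{2H}\le2\zeta_H+4\delta\eta_H.$$

Multiply by $(2H)^\alpha$ and sum. Since $2^{\alpha+2}\delta=1/2$ and $\eta_1\le1$,

$$\sum_{H\le L}H^\alpha\eta_H\le2+2^{\alpha+2}\sum_{H\le L}H^\alpha\zeta_H.$$

In an $H$-block with no delivery, $\Delta_n(t)>H/2$ in at least half of the slots. Also, $\sum_{H<2\Delta}H^\alpha\le2^{\alpha+1}\Delta^\alpha$. Thus $\sum_{H\le L}H^\alpha\zeta_H\le2^{\alpha+2}\bar J_n$, and

$$d_n:=1+\sum_{H\le L}H^\alpha\eta_H\le C_1\bar J_n. \tag{8}$$

*Step 2: Ranks and modes.* Consider a task of finite duration and work $v>0$. Its *core* is the leftmost among the longest blocks contained in its run. If the core has length $\ell$, the task lasts fewer than $4\ell$ slots, since otherwise its run would contain a $2\ell$-block. In particular, $4\ell>\tau_n$. Keep these tasks when $\ell\le L$, and ignore all other tasks.

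Order the cores by decreasing length, breaking ties by user index. The rank of a core is one plus the number of preceding cores that contain it. Since blocks are nested or disjoint, the cores covering any slot have ranks $1,2,\dots$ in order. There are at most $M$ of them, and cores of equal rank are disjoint.

Each core now has a layer, given by its rank and length. We also regard every $2L$-block as a core of layer $o$. Give each task the mode whose target $w$ is the least power of two with $w\ge v$.

*Step 3: The solution.* Define the variables as frequencies of the following sets.

- For $\beta_c$: the cores of layer $c$.
- For $x_{ca}$: the cores of the tasks of mode $a$ that run entirely inside a core of layer $c$.
- For $y_{cam}$: the working slots of these tasks on server $m$.
- For $z_{cnH}$: the $H$-blocks that are poor for $n$ and lie inside a core of layer $c$.

Cores of one rank are disjoint, cores of one user are disjoint, and a server runs one task per slot. This gives (3a) and (3b). A task lies inside at most one core of rank $k$, which gives (3d).

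The tasks counted by $x_{ca}$ occur at rate $x_{ca}/\ell_a$. Each has fewer than $4\ell_a$ working slots, and the sum of $\sigma_{am}$ over these slots is $v/w_a\ge1/2$. This gives (3c).

Let $H<\ell_c$. Inside the cores of layer $c$, the $H$-blocks that are not poor for $n$ occur at rate $(\beta_c-z_{cnH})/H$. Each contains tasks of $n$ with total credit at least $\delta$. Every such task of positive credit has a mode $a\prec c$ with $\ell_a\le H$, and its credit is at most $2q_a$. This gives (3e).

Finally, $\sum_{c:\,k_c=k}z_{cnH}\le\eta_H$ by disjointness, so (3f) holds for the value in (8). ∎

## Appendix B: Proof of Proposition 2

Call the trials on the blocks containing a frame $t$ the *chain* of $t$.

**Lemma 1.** *For every outcome of the coins, the following hold on each chain.*

1. *The heads probabilities of the trials whose mode has a given rank sum to at most $2\varepsilon$.*
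2. *The same holds for the trials whose mode has a given user.*
3. *For each server $m$, the sum over trials of the heads probability times the probability of claiming $m$ in a slot is at most $\varepsilon/2$.*

*Proof.* A reservation of layer $c$ covering $t$ has exactly one trial on the chain for each $a\prec c$. By (3b), it contributes at most $\rho_{k_c}$ to each of the first two sums, and at most $\rho_{k_c}/4$ to the third. One root and at most $k$ reservations of each rank $k\ge1$ cover $t$. Finally, $\sum_{k\ge0}(k+1)\rho_k\le2\varepsilon$. ∎

Let $Q$ be a live reservation of mode $a$. For each of its last $128\ell_a$ slots, record $\sigma_{am}$ if it claims server $m$, and $0$ if it claims none. Let $X$ be the sum of these independent variables, which lie in $[0,1]$.

By (3c), each variable has mean at least $1/(8\ell_a)$. Hence $\mu:=\mathbb EX\ge16$ and $\operatorname{Var}X\le\mu$. Chebyshev's inequality gives

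$$\mathbb P(X<\mu/2)\le4/\mu\le1/4.$$

Let $Y$ be the part of $X$ from slots in which the claimed server is awarded to another reservation. Only a later reservation can take it. The later reservations and their claims are independent of the claims of $Q$. By Lemma 1, they claim a given server in a given slot with conditional probability at most $\varepsilon/2$. Therefore $\mathbb EY\le\varepsilon\mu/2$, and

$$\mathbb P(Y>\mu/4)\le2\varepsilon\le1/4.$$

With probability at least $1/2$, we have $X-Y\ge\mu/4\ge1$. The awarded work is then at least $w_a$. Independently, the workload is at most $w_a$ with probability at least $q_a$. ∎

## Appendix C: Proof of Proposition 3

We use a standard inequality. Suppose that finitely many events are revealed in sequence, with conditional probabilities $p_i$ given the past, and let $B$ count those that occur. Since $1+(\theta-1)p\le e^{(\theta-1)p}$, successive conditioning gives

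$$\mathbb E\Big[\theta^{B}\exp\Big(-(\theta-1)\sum_ip_i\Big)\Big]\le1\qquad(\theta\ge0,\ 0^0=1). \tag{9}$$

Condition on $\mathcal L$, let $W$ be a half of $V$, and write $k=k_c$. The hypothesis gives $A_{cn}\le H$. We also have $A_{cn}<\ell_c$. This always holds for the root, and any other pivot has $\ell_c\ge2H$.

Consider the trials inside $W$ whose parent is the pivot and whose mode $a$ has $n_a=n$ and $u_{ca}>0$. Each such mode has $\ell_a\le H$ and contributes $H/\ell_a$ trials. Give each trial the weight $\rho_ku_{ca}q_a/2$. By (4), the total weight satisfies

$$\Lambda\ge\frac{\rho_kH\delta}{8A_{cn}}\ge\frac{\kappa\delta}{8}=2(\alpha+2).$$

Call one of these trials *open* if heads would produce a live reservation.

*Step 1: Most trials are open.* Fix one trial. It can fail to be open in two ways.

First, an earlier reservation of user $n$ may cover its block. There is none in $\mathcal L$, so this has probability at most $2\varepsilon$ by Lemma 1.

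Second, the reservation may be rejected. Since $k_a>k$, this requires $Z(k+j)=k+j$ just before the trial, for some $j\ge1$. As $Z(k)\le k$, at least $j$ of the reservations counted have ranks in $(k,k+j]$. By (6), at most $j/2$ of them belong to $\mathcal L$.

So, for $i=\lceil j/2\rceil$, at least $i$ trials inside $W$ on one fixed chain, with ranks in $(k,k+2i]$, came up heads. The heads probabilities of all such trials sum to at most $4\varepsilon i$. By (9) with $\theta=1/(4\varepsilon)$, this has probability at most $(4e\varepsilon)^i$.

The trial is therefore not open with probability at most

$$2\varepsilon+\sum_{i\ge1}(4e\varepsilon)^i\le24\varepsilon.$$

By Markov's inequality, the open trials have total weight below $\Lambda/2$ with probability at most $48\varepsilon\le2^{-\alpha-2}$.

*Step 2: Open trials produce a win.* Reveal the trials inside $W$ one at a time, visiting the blocks in depth-first order. When a trial produces a live reservation of user $n$, reveal in the same step everything that decides whether it wins. This consists of its workload, its claims, and all later trials inside its block together with their claims. The trials absorbed into this step are not open, and none of this randomness has been revealed before.

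By Proposition 2, a step that begins with an open trial produces a win with conditional probability at least the weight of that trial. By (9) with $\theta=0$, the probability that there is no win while the open weight is at least $\Lambda/2$ is at most

$$e^{-\Lambda/2}\le2^{-\alpha-2}.$$

Adding the bounds from the two steps proves the proposition. ∎

## Appendix D: Proof of Proposition 4

Fix a frame $t$. A *lineage* is a sequence of modes $(a_1,\dots,a_r)$ with $a_i\prec c_{i-1}$, where $c_0=o$ and $c_i=e_{a_i}$. It ends in layer $c_r$, and its weight is

$$P(a_1,\dots,a_r)=\prod_{i=1}^r\rho_{k_{c_{i-1}}}u_{c_{i-1}a_i}.$$

Following parents, each reservation covering $t$ has a lineage, and distinct reservations have distinct lineages. We may thus assign an independent coin to each nonempty lineage in advance, and use that coin if the corresponding trial is held.

Let $h_c$ be the sum of $16^rP(a_1,\dots,a_r)$ over the lineages ending in $c$. We claim that

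$$h_c\le\beta_c. \tag{10}$$

The empty lineage gives $h_o=1$. For any other layer $e$, induction on the rank and (3d) give

$$h_e=16\sum_ch_c\,\rho_{k_c}\sum_{a:\,e_a=e}u_{ca}
\le16\sum_k\rho_k\sum_{c:\,k_c=k}\ \sum_{a:\,e_a=e}x_{ca}
\le32\varepsilon\beta_e\le\beta_e.$$

Now fix a lineage of length $r$ and weight $P>0$ that ends in a layer $c$ of rank $k$. Its reservation exists only if its $r$ coins are all heads, which has probability $P$. Condition on this event. The other coins keep their law, and Lemma 1 still holds because it holds for every outcome.

Let $B$ count the heads among the other trials of rank at most $k$ on the chain. Their heads probabilities sum to at most $2\varepsilon k$, so (9) gives

$$\mathbb E[16^B]\le e^{30\varepsilon k}\le2^k.$$

If the reservation is critical, then $r+B\ge Z_t(k)\ge k/2$, and so $16^{r+B}\ge4^k$. Hence it exists and is critical with probability at most $16^rP\,2^{-k}$. Summing over lineages and using (10),

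$$\mathbb P(\text{some reservation of layer }c\text{ is critical})\le2^{-k_c}\beta_c.$$

Next consider the reservations of user $n$ covering $t$ whose parent has layer $c$. By (10) and (3b), their expected number is at most $\beta_c\rho_{k_c}$. Each has length at most $A_{cn}$ by Definition 3.

Bounding the maximum by a sum and applying (5), we obtain

$$\mathbb E[\Theta_n^\alpha]\le\sum_c\beta_cA_{cn}^\alpha\big(2^{-k_c}\rho_{k_c}^{-\alpha}+\rho_{k_c}\big)
\le2^{\alpha+1}d_n\sum_{k\ge0}\big(2^{-k}\rho_k^{-\alpha}+\rho_k\big).$$

The last series converges and depends only on $\alpha$. ∎

## Appendix E: Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Fix $n$. Let $f_H$ be the probability that an $H$-block contains no winning reservation of user $n$. It is the same for all $H$-blocks.

Let $\mathcal L$ be the list covering a $2H$-block $V$. An earlier reservation never takes a claimed server from a later one. So, given $\mathcal L$, the two halves of $V$ fail to contain a win independently, with a common probability $g(\mathcal L)$. Thus

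$$\mathbb E[g(\mathcal L)]=f_H,\qquad f_{2H}\le\mathbb E[g(\mathcal L)^2].$$

If the hypothesis of Proposition 3 holds, then $g(\mathcal L)\le2^{-\alpha-1}$. If it fails, then $\kappa\Theta_n>H$ at every frame of $V$. Indeed, a reservation of user $n$ in $\mathcal L$ has length at least $2H$, and by (6) the pivot is critical at every frame of $V$. Therefore

$$f_{2H}\le\mathbb P(\kappa\Theta_n>H)+2^{-\alpha-1}f_H.$$

Multiply by $(2H)^\alpha$, sum over a finite range of $H$, and absorb the last term into the left side. Letting the range grow gives

$$\sum_HH^\alpha f_H\le2+2^{\alpha+2}\kappa^\alpha\,\mathbb E[\Theta_n^\alpha].$$

Now let $t$ be a slot with $\Delta_n(t)>264H$. By (1), we have $t\ge264H$, and the last $264H$ slots contain no delivery. These slots include a whole $H$-block of frames. Hence $\mathbb P(\Delta_n(t)>264H)\le f_H$, and

$$\mathbb E[\Delta_n(t)^\alpha]\le264^\alpha+528^\alpha\sum_HH^\alpha f_H.$$

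Proposition 4 and $d_n\ge1$ complete the proof. ∎

*Proof of Theorem 2.* System (3) has size polynomial in the input size and $\log L$. Increasing $d_n$ preserves feasibility.

For part 3, choose $L$ with $L^\alpha\ge2C_1\max_nJ_n(\pi)$. Apply Proposition 1 and then Theorem 1.

For part 2, take the least power of two $L$ with $L^\alpha\ge2C_1\max_nb_n$, and test (3) with $d_n=C_1b_n$ by linear programming. If it is infeasible, Proposition 1 shows that no policy meets the targets. If it is feasible, apply Theorem 1.

For part 1, first consider serving the users in turn, each for $T_0$ slots on its fastest server. Each turn succeeds independently with probability at least $1/T_0$. The age is then stochastically at most $2NT_0$ times a geometric variable of mean $T_0$, so

$$J^*\le U:=\alpha!\,(2NT_0^2)^\alpha\sum_n\omega_n.$$

Take the least power of two $L$ with $L^\alpha\ge2C_1U/\min_n\omega_n$. Then $\log L$ is polynomial in the input size.

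Minimize $\sum_n\omega_nd_n$ subject to (3). By Proposition 1, the minimum is at most $C_1J^*\le C_1U$. An optimal solution therefore has $2d_n\le L^\alpha$ for all $n$, and Theorem 1 gives

$$\sum_n\omega_n\mathbb E[\Delta_n(t)^\alpha]\le C_2\sum_n\omega_nd_n\le CJ^*$$

for every slot $t$. ∎
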